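# Exact rate of drift parameter estimation in a discretely observed diffusion model with hidden components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $dX_t=\theta Y_t\,dt+b_t\,dW_t$, where $X$ and $Y$ are observed with step $\Delta$ up to time $T$. The volatility and the dynamics of $Y$ are unknown, apart from moment and short-memory bounds and a sector containing the relaxation rates of $Y$. We construct an explicit estimator and a confidence interval valid over this whole class. If $Y$ is a function of a reversible Markov process with a spectral gap and has spectral mass in $[0,\lambda]$, then their accuracy is $T^{-\omega(\lambda\Delta)/2}$, where $\omega$ is a harmonic measure. This holds uniformly over steps not exceeding a constant below the aliasing threshold. For an Ornstein–Uhlenbeck process $Y$ with rate $\lambda$ and $\theta\ne0$, we prove a matching local lower bound. For real relaxation rates, the exponent equals $\frac2\pi\arctan e^{-\lambda\Delta/4}$.

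## 1 Introduction

Drift estimation is a classical part of the statistics of diffusion processes; see [12] for the continuous-time theory.

For the homogeneous equation
$$dX_t=\theta a(X_t)\,dt+b(X_t)\,dW_t,\tag{1}$$
Mishura [13] proved the strong consistency of the maximum likelihood estimator and studied its discretized version. Ralchenko [17] established the asymptotic normality of this version in the ergodic case, for step $1/n$ and horizon $n^\alpha$, $\alpha<1$, under Lipschitz, growth and moment conditions. That estimator uses neither derivatives of the coefficients nor transition densities. It needs only the values of the coefficients at the observation times. We ask how well $\theta$ can be estimated from information of this kind when the horizon is arbitrarily long compared with the sampling frequency.

To this end, we study the equation
$$dX_t=\theta Y_t\,dt+b_t\,dW_t,\tag{2}$$
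where $X$ and $Y$ are observed with step $\Delta$ on $[0,T]$. Typically, $Y_t=a(Z_t)$ and $b_t=b(Z_t)$ for a homogeneous Markov process $Z$ whose dynamics and dimension are unknown. The case $Z=X$ gives (1).

In regular, fully specified ergodic models, the rate $T^{-1/2}$ is attainable even for a fixed step [5]. Explicit approximations of the likelihood attain it when the coefficients are smooth and $T\Delta^p\to0$ for a suitable $p$; see [10, 21, 24]. Nishiyama [15] allowed an unknown nonparametric diffusion coefficient under the condition $T\Delta\to0$. In a related problem, Mou and Zhu [14] constructed model-free schemes with errors polynomial in $\Delta$. For a fixed step and unknown dynamics, the classical works deal with temporal aggregation and identification. Aliasing may destroy identifiability [6, 16, 20], whereas reversibility excludes aliasing [7]. We know of no published result giving the best rate in this situation.

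Our purpose is to find this rate. We assume that the relaxation rates of $Y$ lie in a sector, and we also impose moment and short-memory bounds. If $Y$ is an Ornstein–Uhlenbeck process with rate $\lambda$ and $\theta\neq0$, then the shortest confidence interval valid over this class has length of exact order
$$T^{-\omega(\lambda\Delta)/2}.$$
Here $\omega$ is the harmonic measure of the base of a triangle, or a half-strip, determined by the sector. No logarithmic factors appear, and the formula is uniform in $\Delta\le\Delta_0$ for any $\Delta_0$ below the aliasing threshold. Thus, it covers fixed and vanishing steps at once. For every fixed step, the exponent is smaller than $1/2$. Our estimator does not use $\lambda$, and the upper bound extends to functions of reversible Markov processes with a spectral gap.

The estimator combines the modulating functions of Shinbrot [19] with lagged instruments, as used in [8]. Test functions and instruments were recently combined for stochastic equations in [18]. The analytic tools are Carleman's quenching function [1], the two-constants principle that governs the stability of analytic continuation [22], and the contour analysis of the trapezoidal rule [23]. The new points are the domain on which these tools give a sharp answer and the construction of the least favorable models.

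Section 2 contains the assumptions and the results. Examples are given in Section 3. The upper and lower bounds are proved in Sections 4 and 5, respectively.

## 2 Model description and main results

Let $W$ be a Wiener process on a filtered space $(\Omega,\mathfrak F,(\mathfrak F_t),\mathbf P)$. Let $Y$ and $b$ be progressively measurable, and let $X$ satisfy (2). We observe
$$(X_{t_k},Y_{t_k}),\qquad t_k=k\Delta,\quad 0\le k\le n,\qquad T=n\Delta .$$
The norm in $L_p(\mathbf P)$ is denoted by $\|\cdot\|_p$, and the Laplace transform of a measure by $\hat\sigma(z)=\int e^{-zu}\sigma(du)$. Fix $\varphi\in[0,\pi/2)$ and put
$$S=\{\zeta\in\mathbb C:\ \operatorname{Re}\zeta\ge0,\ |\operatorname{Im}\zeta|\le\operatorname{Re}\zeta\,\tan\varphi\}.$$

Let $\mathcal M(K)$ be the class of all models satisfying the following conditions.

**(A1)** $|\theta|\le K$ and $\|b_t\|_4\le K$ for all $t\ge0$.

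**(A2)** $\|\mathbf E(Y_{s+t}\mid\mathfrak F_s)\|_4\le K(1+t)^{-2}$ for all $s,t\ge0$.

**(A3)** For every $s\ge0$ and every finite signed measure $\sigma$ with compact support in $[0,\infty)$,
$$\Big\|\mathbf E\Big(\int Y_{s+t}\,\sigma(dt)\Bigm|\mathfrak F_s\Big)\Big\|_2\le K\sup_{\zeta\in S}|\hat\sigma(\zeta)|.$$

Condition (A3) is the precise meaning of the phrase "the relaxation rates lie in $S$". For functions of reversible Markov processes, it holds with $\varphi=0$; see Section 3. By (A2), a stationary $Y$ is centered, as is the drift of a stationary diffusion.

Put $x_*=2\pi\cot\varphi\in(0,\infty]$ and
$$\mathcal D=\{z:\ \operatorname{Re}z>0,\ |\operatorname{Im}z|+\operatorname{Re}z\,\tan\varphi<2\pi\}.$$
This is the triangle with base $[-2\pi i,2\pi i]$ and apex $x_*$, or a half-strip if $\varphi=0$. It contains no alias of a point of $S$:
$$w+2\pi ik\notin\mathcal D\qquad\text{for } w\in S,\ k\in\mathbb Z\setminus\{0\}.\tag{3}$$

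Let $\omega$ be the bounded harmonic function in $\mathcal D$ that equals $1$ on the base and $0$ on the lateral sides. Let $G$ be the holomorphic function in $\mathcal D$ that is real on the real axis and satisfies $\operatorname{Re}G=1-\omega$. By Schwarz reflection, $G$ extends across each open side. Hence, $\omega$ is Lipschitz continuous on compact subsets of $[0,x_*)$. It is positive and nonincreasing on $[0,x_*)$, by the maximum principle applied to $\omega(z)-\omega(z+h)$, $h>0$. For $\varphi=0$, we have $G(z)=1-\frac4\pi\arctan e^{-z/4}$.

We now define the estimator. Put $L=\log T$, $J=\lceil L^2/\Delta\rceil$, and
$$\Psi(z)=\Big(1+\frac{z^2}{4\pi^2}\Big)\Big(1-\frac{z\tan\varphi}{2\pi}\Big)\frac{e^{-z}\,T^{-G(z)/2}}{(1+z/\Delta)^{2}},\qquad
\psi(t)=\frac{e^{-t/L}}{2\pi\Delta}\int_{-2\pi}^{2\pi}\Psi(iy)e^{iyt/\Delta}\,dy .$$
The function $\psi$ is real. With the weights
$$p_j=\psi(t_j),\qquad q_j=\frac1\Delta\int_{t_j-\Delta}^{t_j}\psi(t)\,dt,$$
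set
$$U=\Delta\sum_{k=0}^{n-J}Y_{t_k}\sum_{j=0}^{J-1}p_j\big(X_{t_{k+j+1}}-X_{t_{k+j}}\big),\qquad
V=\Delta^2\sum_{k=0}^{n-J}Y_{t_k}\sum_{j=0}^{J-1}q_jY_{t_{k+j}},$$
and $\tilde\theta=U/V$, with $\tilde\theta=0$ if $V=0$. The weights depend only on $\varphi$, $\Delta$ and $T$. For comparison, the choice $J=1$, $p_0=q_0$ gives the discretized maximum likelihood estimator for constant $b$.

To bound the denominator $V$ from below, we use one more condition.

**(A4)** $Y_t=a(Z_t)$, where $Z$ is a stationary reversible Markov process with respect to $(\mathfrak F_t)$. Its semigroup $P_t$ is strongly continuous in $L_2$ and has a spectral gap.

In this case, $\mathbf EY_0Y_t=\hat\rho(t)$ for a positive measure $\rho$ on $[0,\infty)$, the spectral measure of $a$.

**Theorem 2.1.** *Let $K,\Delta_0>0$.*

*(i) There exist $C_1$ and $T_0$, depending only on $K,\varphi,\Delta_0$, such that*
$$\mathbf E|U-\theta V|\le C_1\sqrt T$$
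*for all models in $\mathcal M(K)$, $\Delta\le\Delta_0$ and $T\ge T_0$. Hence, for $\gamma\in(0,1)$, the interval*
$$I_\gamma=\{\vartheta:\ |U-\vartheta V|\le C_1\sqrt T/\gamma\}$$
*covers $\theta$ with probability at least $1-\gamma$.*

*(ii) Assume additionally that (A4) holds, $\rho([0,\lambda])>0$, and $\lambda\Delta_0<x_*$. Then there exist $c,C,T_1>0$ such that, for all $\Delta\le\Delta_0$ and $T\ge T_1$,*
$$\mathbf P\big(V\ge c\,T^{(1+\omega(\lambda\Delta))/2}\big)\ge1-C\,T^{-\omega(\lambda\Delta)} .$$
*Consequently, $\tilde\theta-\theta$ and the length of $I_\gamma$ are $O_{\mathbf P}(T^{-\omega(\lambda\Delta)/2})$ as $T\to\infty$, uniformly in $\Delta\le\Delta_0$.*

For the lower bound, fix $\lambda>0$ and $\theta\ne0$, and consider the reference model
$$dX_t=\theta Y_t\,dt+dW_t,\quad X_0=0,\qquad dY_t=-\lambda Y_t\,dt+dB_t.\tag{4}$$
Here $B$ is a Wiener process, and $Y$ is stationary and independent of $W$. This model satisfies (A4) and belongs to $\mathcal M(K_0)$ for some $K_0$. Denote by $\mathbf P_0$ the law of its observations.

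**Theorem 2.2.** *Let $K>K_0$.*

*(i) Let $\lambda\Delta_0<x_*$ and $\delta>0$. There exist $c,T_0>0$ with the following property. For all $\Delta\le\Delta_0$ and $T\ge T_0$, some model in $\mathcal M(K)$ has a parameter $\theta'$ with*
$$|\theta'-\theta|\ge c\,T^{-\omega(\lambda\Delta)/2},$$
*and the law of its observations is within total variation distance $\delta$ of $\mathbf P_0$.*

*(ii) If $\lambda\Delta\ge x_*$, then some model in $\mathcal M(K)$ with $\theta'\ne\theta$ has exactly the same law of observations as (4) for all $n$.*

*In both cases, the alternative model has constant volatility, and its $Y$ is a linear function of a finite-dimensional Ornstein–Uhlenbeck process with rates in $S$.*

Together, the theorems give the exact rate.

**Corollary 2.3.** *Consider model (4). Let $K>K_0$, $\lambda\Delta_0<x_*$ and $\gamma\in(0,\frac14)$. Put $r=T^{-\omega(\lambda\Delta)/2}$. There exist $c,C,T_0>0$ such that the following holds for all $\Delta\le\Delta_0$ and $T\ge T_0$.*

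*(i) Every confidence interval of level $1-\gamma$ over $\mathcal M(K)$ has median length at least $cr$ under $\mathbf P_0$. The interval $I_\gamma$ has median length at most $Cr$ under $\mathbf P_0$.*

*(ii) Let $\mathcal U$ consist of the models in $\mathcal M(K)$ whose law of observations is within total variation distance $\frac1{10}$ of $\mathbf P_0$. Write $\theta'$ for the parameter of such a model. Then*
$$\inf_{\hat\theta}\sup_{\mathcal U}\mathbf P(|\hat\theta-\theta'|\ge cr)\ge\frac9{20},\qquad \sup_{\mathcal U}\mathbf P(|\tilde\theta-\theta'|>Cr)\le\frac15,$$
*where the infimum is over all estimators.*

*Proof.* (i) Apply Theorem 2.2 with $\delta<\frac12-2\gamma$. A valid interval contains both $\theta$ and $\theta'$ with $\mathbf P_0$-probability at least $1-2\gamma-\delta>\frac12$. The upper bound follows from Theorem 2.1.

(ii) The first inequality is Le Cam's two-point bound with $\delta=\frac1{10}$. For large $T$, the event in Theorem 2.1(ii) has $\mathbf P_0$-probability at least $0.95$. Hence, its probability is at least $0.85$ for every model in $\mathcal U$. It remains to use Theorem 2.1(i) with $\gamma=0.05$. ∎

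**Remark 2.4.** The lower bound is proved at model (4). It uses the fact that the hidden dimension is unrestricted, because the dimension of the alternative depends on $T$ and $\Delta$. We claim no such bound for the smaller class in which $Y$ is known to equal $a(X)$.

## 3 Some examples

**1. Reversible models.** Assume (A4), let $\mathbf EY_0=0$, and let $Y_t$ and $b_t$ be bounded in $L_4$. The spectral theorem gives (A3) with $\varphi=0$. By interpolation between $L_2$ and $L_\infty$, the spectral gap yields exponential decay of $\|P_ta\|_4$, and hence (A2). This includes the stationary model (1) with $\theta\neq0$, a spectral gap and finite fourth moments of the coefficients. No smoothness is needed.

**2. Nonreversible models.** Let $Y_t=a(Z_t)$, where $Z$ is a stationary Markov process with semigroup $e^{-tH}$. Assume that the numerical range of $H$ lies in $S$, which is the usual sector condition. By [4], $\|f(H)\|\le(2+2/\sqrt3)\sup_S|f|$ for rational functions $f$ bounded on $S$. Approximating $e^{-t\zeta}$ by $(1+t\zeta/m)^{-m}$, we get (A3) for $a\in L_2$.

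**3. Linear models.** Call a complex measure $\mu$ *admissible* if it has finite support in $S\setminus\{0\}$ and $\mu(\{\bar\zeta\})=\overline{\mu(\{\zeta\})}$ for all $\zeta$. Put
$$\|\mu\|=\int(1+|\zeta|^{-3})\,|\mu|(d\zeta).$$
Let $W$ and $B$ be independent two-sided Wiener processes, and let $\mathfrak F_t$ be generated by their increments before $t$. For admissible $\mu_1,\mu_2$, define the real process
$$Y_t=\int_{-\infty}^t\hat\mu_1(t-s)\,dW_s+\int_{-\infty}^t\hat\mu_2(t-s)\,dB_s.\tag{5}$$
It is a finite linear combination of Ornstein–Uhlenbeck processes $Z^\zeta$ such that $\mathbf E(Z^\zeta_{s+t}\mid\mathfrak F_s)=e^{-\zeta t}Z^\zeta_s$ and $\|Z_s^\zeta\|_4\le C(\operatorname{Re}\zeta)^{-1/2}$. Since $\operatorname{Re}\zeta\ge|\zeta|\cos\varphi$, conditions (A2) and (A3) hold with the constant $C(\varphi)(\|\mu_1\|+\|\mu_2\|)$.

For $\varphi=0$, the rate in Corollary 2.3 is
$$T^{-\frac2\pi\arctan e^{-\lambda\Delta/4}}.$$
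Some values of this exponent are listed in Table 1.

**Table 1.** The exponent $\omega(\lambda\Delta)/2$ for $\varphi=0$

| $\lambda\Delta$ | 0.1 | 0.5 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|---|
| Exponent | 0.492 | 0.460 | 0.421 | 0.347 | 0.224 | 0.086 |

As $\Delta\to0$, the rate becomes $T^{-1/2}\exp\{(1+o(1))\lambda\Delta\log T/(4\pi)\}$. For step $1/n$ and horizon $n^\alpha$, it is therefore of order $T^{-1/2}$ for every $\alpha>0$.

## 4 Proof of Theorem 2.1

Throughout the proofs, $c$ and $C$ denote positive constants that do not depend on $\Delta\le\Delta_0$ and $T$. In Lemmas 4.1–4.3, they depend only on $K,\varphi,\Delta_0$. We take $T$ so large that $L\ge1$ and $J\le n/2$. Put $\beta(z)=(1-e^{-z})/z=\int_0^1e^{-zu}du$ and
$$\hat p(\zeta)=\Delta\sum_{j=0}^{J-1}p_je^{-\zeta t_j},\qquad\hat q(\zeta)=\Delta\sum_{j=0}^{J-1}q_je^{-\zeta t_j}.$$

**Lemma 4.1.** *(i) We have $|p_j|+|q_j|\le Ce^{-t_j/L}$ and $\Delta\sum_{j\ge0}(p_j^2+q_j^2)\le C$.*

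*(ii) Let $\zeta\in S$ and $w=\Delta(\zeta+1/L)$. Put $\Psi_0(w)=\Psi(w)$ if $w\in\mathcal D$ and $\Psi_0(w)=0$ otherwise. Then*
$$|\hat p(\zeta)-\Psi_0(w)|+|\hat q(\zeta)-\beta(\Delta\zeta)\Psi_0(w)|\le CT^{-1/2}.$$

*Proof.* (i) On the base, $\operatorname{Re}G=0$, so $|\Psi(iy)|\le C(1+y^2/\Delta^2)^{-1}$. Hence, the integrals of $|\Psi|$ and $|\Psi|^2$ over the base are at most $C\Delta$. This gives the first bound. The second follows for $p_j$ from Bessel's inequality on $[-2\pi,0]$ and $[0,2\pi]$, and for $q_j$ from Jensen's inequality and Plancherel's theorem.

(ii) By (i), extending the sums to all $j\ge0$ changes them by at most $CLe^{-L}\le CT^{-1/2}$. Summing a geometric series, we see that the extended sums equal
$$R_f=\frac1{2\pi i}\int_{-2\pi i}^{2\pi i}\frac{f(z)\Psi(z)}{1-e^{z-w}}\,dz,$$
with $f=1$ and $f(z)=\beta(z-\Delta/L)$, respectively. Both functions are entire and bounded by $C$ for $\operatorname{Re}z\ge0$. We have to show that $R_f=f(w)\Psi_0(w)+O(T^{-1/2})$.

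Put $m(x)=\min(x,x_*-x,1)$ and
$$\mathcal D_u=\{x+iy:\ 0<x<x_*,\ |y|<2\pi-x\tan\varphi+u\,m(x)\}.$$
For a small $u_0=u_0(\varphi)\le1$, the upper and lower parts of $\mathcal D_{u_0}\setminus\overline{\mathcal D}$ lie in the mirror images of $\mathcal D$ in its lateral sides. By reflection, $G$ extends to $\mathcal D_{u_0}$, and $\operatorname{Re}G\ge1$ outside $\mathcal D$. The polynomial factor of $\Psi$ vanishes at the vertices. Therefore,
$$|\Psi(x+iy)|\le CT^{-1/2}m(x)e^{-x/2}\qquad\text{on }\mathcal D_{u_0}\setminus\mathcal D.\tag{6}$$

Apply the residue theorem in $\mathcal D_u$, $0<u<u_0$. For almost all $u$, no pole lies on the boundary away from the vertices. The integrand is bounded near the vertices, and it decays exponentially at infinity if $\varphi=0$.

The kernel $(1-e^{z-w})^{-1}$ has poles $w+2\pi ik$ with residues $-1$, and at most three of them lie in $\mathcal D_u$. The base is oriented clockwise. Thus, by (3) and (6), the poles contribute $f(w)\Psi_0(w)+O(T^{-1/2})$. The integral over each lateral boundary curve is at most
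$$CT^{-1/2}\int_0^{x_*}\frac{m(x)e^{-x/2}}{|1-e^{z-w}|}\,dx,$$
where $z=x+iy$ runs along the curve. Average over $u\in(0,u_0)$. Since $|dy|=m(x)\,du$ for fixed $x$, we get
$$|R_f-f(w)\Psi_0(w)|\le CT^{-1/2}\Big(1+\iint_{x>0,\ |y|<2\pi+1}\frac{e^{-x/2}\,dx\,dy}{|1-e^{x+iy-w}|}\Big).$$
The double integral is bounded uniformly in $w$, because $|1-e^v|\ge c\min\{1,\operatorname{dist}(v,2\pi i\mathbb Z)\}$. ∎

The next two lemmas use the martingale projections of Hannan [9]. For integers $m\ge0$, put $\mathbf E_m=\mathbf E(\cdot\mid\mathfrak F_m)$ and $\Pi_m=\mathbf E_m-\mathbf E_{m-1}$, where $\mathbf E_{-1}=0$. Then $\Pi_mY_t=0$ for $t\le m-1$, and (A2) gives
$$\|\Pi_mY_t\|_4\le C(1+|t-m|)^{-2}.\tag{7}$$

**Lemma 4.2.** *For any finite real sequence $(c_k)$,*
$$\Big\|\Delta\sum_kc_kY_{t_k}\Big\|_4\le C\Big(\Delta\sum_kc_k^2\Big)^{1/2}.$$

*Proof.* Let $\Sigma_i$ be the part of the sum with $\lceil t_k\rceil=i$. The whole sum equals $\sum_{l\ge0}\sum_{i\ge l}\Pi_{i-l}\Sigma_i$. For fixed $l$, the inner sum is the terminal value of a martingale. By the Burkholder and Minkowski inequalities and (7), its $L_4$-norm is at most
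$$C(1+l)^{-2}\Big(\sum_i\Big(\Delta\sum_{\lceil t_k\rceil=i}|c_k|\Big)^2\Big)^{1/2}\le C(1+l)^{-2}\Big((1+\Delta)\Delta\sum_kc_k^2\Big)^{1/2}.$$
Now sum over $l$. ∎

**Lemma 4.3.** *Let $(c_j)$ be either $(p_j)$ or $(q_j)$, and let $s\in[0,\Delta]$. Then*
$$N=\Delta^2\sum_{k=0}^{n-J}\sum_{j=0}^{J-1}c_jY_{t_k}\big(Y_{t_{k+j}+s}-\mathbf E(Y_{t_{k+j}+s}\mid\mathfrak F_{t_k})\big)$$
*satisfies $\|N\|_2\le C\sqrt T$.*

*Proof.* For $t\ge t_k$ and $i=\lceil t_k\rceil$, write
$$Y_t-\mathbf E(Y_t\mid\mathfrak F_{t_k})=\big(\mathbf E_iY_t-\mathbf E(Y_t\mid\mathfrak F_{t_k})\big)+\sum_{m>i}\Pi_mY_t .$$
Grouping the first terms by $i$ and the others by $m$, we obtain $N=\sum_iN_i'+\sum_mN_m''$. Each sum consists of at most $T+1$ nonzero martingale differences with respect to $(\mathfrak F_m)$.

By (A2), Hölder's inequality and the boundedness of $c_j$,
$$\|N'_i\|_2\le C\Delta^2\sum_{\lceil t_k\rceil=i}\ \sum_j(1+t_j)^{-2}\le C.$$
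Further, $N''_m=\Delta\sum_lH_{m,l}\,\Pi_mY_{t_l+s}$, where $H_{m,l}=\Delta\sum_kc_{l-k}Y_{t_k}$. The last sum is over $k\le n-J$ with $t_k\le m-1$ and $0\le l-k<J$. Lemmas 4.1(i) and 4.2 give $\|H_{m,l}\|_4\le C$. Hence, $\|N_m''\|_2\le C$ by (7). The statement follows by orthogonality. ∎

*Proof of Theorem 2.1(i).* By (2), $U=M+\theta U'$, where
$$M=\sum_{l=0}^{n-1}H_l\int_{t_l}^{t_{l+1}}b_t\,dW_t,\qquad U'=\Delta\sum_{k=0}^{n-J}Y_{t_k}\sum_{j=0}^{J-1}p_j\int_0^\Delta Y_{t_{k+j}+s}\,ds .$$
Here $H_l=\Delta\sum_kp_{l-k}Y_{t_k}$, with summation over $k\le n-J$ such that $0\le l-k<J$. This variable is $\mathfrak F_{t_l}$-measurable, and $\|H_l\|_4\le C$ by Lemma 4.2. Therefore, $\mathbf EM^2\le CT$ by (A1).

Apply Lemma 4.3 to $U'$, averaging over $s$, and to $V$ with $s=0$. Up to a term with $L_2$-norm at most $C\sqrt T$, the difference $U'-V$ equals
$$\Delta\sum_{k=0}^{n-J}Y_{t_k}\,\mathbf E\Big(\int Y_{t_k+t}\,\sigma(dt)\Bigm|\mathfrak F_{t_k}\Big),\qquad
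\sigma=\sum_{j=0}^{J-1}\big(p_j\mathbf 1_{[t_j,t_{j+1})}(t)\,dt-\Delta q_j\delta_{t_j}\big).\tag{8}$$
By Lemma 4.1(ii),
$$|\hat\sigma(\zeta)|=|\beta(\Delta\zeta)\hat p(\zeta)-\hat q(\zeta)|\le CT^{-1/2}\qquad\text{on }S.$$
Hence, by (A3), the $L_1$-norm of the sum in (8) is at most $CT\cdot T^{-1/2}$. The coverage statement follows from Markov's inequality. ∎

*Proof of Theorem 2.1(ii).* By Lemma 4.3, $V=N+\Delta\sum_{k=0}^{n-J}f(Z_{t_k})$, where $\mathbf EN=0$, $\|N\|_2\le C\sqrt T$, and
$$f=a\cdot\Delta\sum_{j=0}^{J-1}q_jP_{t_j}a .$$
Condition (A2) gives $\|f(Z_0)\|_2\le C$. Because of the spectral gap, $\operatorname{Var}V\le CT$.

The spectral theorem gives $\mathbf Ef(Z_0)=\int\hat q\,d\rho$. On the positive half-axis, $\beta$ and $\Psi_0$ are nonnegative. For $\zeta\in[0,\lambda]$ and large $T$, the point $w=\Delta(\zeta+1/L)$ lies in a fixed compact subset of $[0,x_*)$, and $\omega(w)\ge\omega(\lambda\Delta)-C/L$. Therefore,
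$$\beta(\Delta\zeta)\Psi(w)\ge cT^{(\omega(\lambda\Delta)-1)/2}.$$
By Lemma 4.1(ii),
$$\mathbf Ef(Z_0)\ge c\,\rho([0,\lambda])\,T^{(\omega(\lambda\Delta)-1)/2}-CT^{-1/2}.$$
Since $\omega(\lambda\Delta)\ge\omega(\lambda\Delta_0)>0$, we get $\mathbf EV\ge cT^{(1+\omega(\lambda\Delta))/2}$ for large $T$. Chebyshev's inequality completes the proof. ∎

## 5 Proof of Theorem 2.2

Assume first that $\lambda\Delta_0<x_*$, and put $\omega_*=\omega(\lambda\Delta)$. The constants may now depend also on $\lambda$ and $\theta$. We write $H^m$ for the Sobolev space $H^m(0,\infty)$.

The first lemma provides a mixture of exponentials that almost vanishes on the grid, while its derivative there is almost $-e^{-\lambda t}$.

**Lemma 5.1.** *For large $T$, there exist an admissible measure $\nu$ and real functions $e_0,e_1$ such that*
$$\int e^{-\zeta t_j}\nu(d\zeta)=e_0(t_j),\qquad\int\zeta e^{-\zeta t_j}\nu(d\zeta)=e^{-\lambda t_j}+e_1(t_j),\qquad0\le j\le n+2,\tag{9}$$
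$$\int(|\zeta|^2+|\zeta|^{-2})\,|\nu|(d\zeta)\le CT^{\omega_*/2},\qquad\|e_0\|_{H^5}+\|e_1\|_{H^5}\le CT^{(\omega_*-1)/2}.\tag{10}$$

*Proof.* Put $\varkappa=2\pi/\Delta$ and $d(\zeta)=(1-e^{-\Delta\zeta})/\Delta$. For $\operatorname{Re}\zeta\ge0$ and any integer $k$, we have $|d(\zeta)|\le|\zeta-ik\varkappa|$. On $\mathcal D/\Delta$, define
$$\Phi(\zeta)=\frac{T^{G(\Delta\zeta)/2}\,d(\zeta)^2}{(1+\zeta)^{8}},\qquad F(\zeta)=\frac{\Phi(\zeta)}{2\pi i\,\Phi(\lambda)(\zeta-\lambda)}.$$
Since $d(\lambda)\ge c$,
$$|F(\zeta)|\le C\,T^{(\omega_*-\omega(\Delta\zeta))/2}\,\frac{|d(\zeta)|^2}{|1+\zeta|^8\,|\zeta-\lambda|}.\tag{11}$$

Let $\Gamma_+$ and $\Gamma_-$ be the upper and lower lateral sides of $\mathcal D/\Delta$, and let $\Gamma_0=(0,x_*/\Delta)$. All three are oriented from left to right. For $l=0,1$ and $t\ge0$, put
$$I^l_\bullet(t)=\int_{\Gamma_\bullet}\zeta^le^{-\zeta t}F(\zeta)\,d\zeta,\qquad\bullet\in\{+,-,0\},$$
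with the principal value at $\lambda$ on $\Gamma_0$. Write $f\approx g$ if $\|f-g\|_{H^5}\le CT^{(\omega_*-1)/2}$.

On the base, $\omega=1$. Hence, by (11) and Plancherel's theorem, the same integrals over $[0,i\varkappa]$ and $[-i\varkappa,0]$ are $\approx0$. Cauchy's theorem in the upper and lower halves of $\mathcal D/\Delta$ now gives
$$I_0^l-I_+^l\approx\tfrac12\lambda^le^{-\lambda t},\qquad I_-^l-I_0^l\approx\tfrac12\lambda^le^{-\lambda t}.\tag{12}$$

Remove the interval $|\zeta-\lambda|<1/T$ from $\Gamma_0$. On this interval, $\Phi/\Phi(\lambda)$ is bounded, and its derivative is $O(\log T)$. Thus, the removed principal value and its first five derivatives in $t$ are at most $CT^{-1}(\log T+t)e^{-\lambda t/2}$. So (12) remains true.

Let $\nu_0$ be the measure $F(\zeta)\,d\zeta$ on the remaining part of $\Gamma_0$. Let $\nu_\pm$ be the image of $F(\zeta)\,d\zeta$ on $\Gamma_\pm$ under the shift $\zeta\mapsto\zeta'=\zeta\mp i\varkappa$. The shifted sides lie on $\partial S$, and the shift does not change $e^{-\zeta t_j}$. Put
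$$\nu=\frac{\nu_++\nu_--2\nu_0}{i\varkappa}.$$
The two integrals in (9) are then the values at $t_j$ of the functions
$$\frac{I^0_++I^0_--2I^0_0}{i\varkappa}\approx0\qquad\text{and}\qquad\frac{I^1_++I^1_--2I^1_0}{i\varkappa}+I^0_--I^0_+\approx e^{-\lambda t}.$$
This proves (9) and the second bound in (10).

We turn to the first bound. On $\Gamma_\pm$, we have $|\zeta-\lambda|\ge c$ and $|d(\zeta)|\le|\zeta'|\le|\zeta|/\cos\varphi$. Therefore,
$$(|\zeta'|^2+|\zeta'|^{-2})|d(\zeta)|^2\le C|1+\zeta|^4,$$
and (11) gives the required bound for $\nu_\pm$. Fix $\tau\in(0,\lambda/2)$ such that $(\lambda+\tau)\Delta_0<x_*$. The same argument applies to $\nu_0$ on $\{|\zeta-\lambda|\ge\tau\}$. On the rest of $\Gamma_0$, we have $\omega(\Delta\zeta)\ge\omega_1:=\omega((\lambda+\tau)\Delta_0)>0$. This part contributes at most $CT^{(\omega_*-\omega_1)/2}\log T\le CT^{\omega_*/2}$.

It remains to make $\nu$ admissible. By the Richter–Tchakaloff theorem [2], for a finite positive measure and finitely many integrable functions, there is a finitely supported positive measure with the same integrals. Write $\nu=g|\nu|$ with $|g|=1$. Apply the theorem to $|\nu|$ on $S\setminus\{0\}$, the weight in (10), and the real and imaginary parts of $g(\zeta)\zeta^le^{-\zeta t_j}$ for $l=0,1$ and $j\le n+2$. Multiply the resulting measure by $g$. Finally, replace $\nu(A)$ by $\frac12\big(\nu(A)+\overline{\nu(\bar A)}\big)$, where $\bar A$ is the conjugate set, and replace $e_l$ by their real parts. ∎

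Consider a model (2) with parameter $\theta'$, constant volatility $b'$, $X_0=0$, and $Y$ of the form (5). Define
$$(\mu\star\mu')(d\zeta)=\mu(d\zeta)\int\frac{\mu'(d\zeta')}{\zeta+\zeta'},\qquad\rho'=\mu_1\star\mu_1+\mu_2\star\mu_2,\qquad\kappa'=\theta'\rho'+b'\mu_1.$$
Then $\mathbf EY_0Y_t=\hat\rho'(t)$ for $t\ge0$. We call $(\theta',b',\rho',\kappa')$ the *characteristics* of the model. For (4), we have $\mu_1=0$ and $\mu_2=\delta_\lambda$. Its characteristics are $(\theta,1,v\delta_\lambda,\theta v\delta_\lambda)$, where $v=1/(2\lambda)$.

**Lemma 5.2.** *There exists $c_1>0$ with the following property. If $\theta',b'$ are real, $\rho',\kappa'$ are admissible, and*
$$\epsilon:=|\theta'-\theta|+|b'-1|+\|(\zeta+\lambda)(\rho'-v\delta_\lambda)\|+\|\kappa'-\theta v\delta_\lambda\|\le c_1,$$
*then some model of the form (5) in $\mathcal M(K)$ has these characteristics.*

*Proof.* Put $\mu_1=(\kappa'-\theta'\rho')/b'$, so that $\|\mu_1\|\le C\epsilon$. We look for $\mu_2=\delta_\lambda+\mu$. The equation for $\mu$ is
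$$\Lambda\mu=\rho'-v\delta_\lambda-\mu_1\star\mu_1-\mu\star\mu,\qquad\text{where }\Lambda\mu=\mu\star\delta_\lambda+\delta_\lambda\star\mu .$$
Direct substitution shows that $\Lambda^{-1}\varrho=(\zeta+\lambda)\big(\varrho-\frac12\varrho(S)\delta_\lambda\big)$. Hence, $\|\Lambda^{-1}\varrho\|\le C\|(\zeta+\lambda)\varrho\|$.

For $\zeta,\zeta'\in S\setminus\{0\}$, we have $|\zeta+\zeta'|\ge(|\zeta|+|\zeta'|)\cos\varphi$, and so $|\zeta+\lambda|/|\zeta+\zeta'|\le C(1+|\zeta'|^{-1})$. Therefore,
$$\|\Lambda^{-1}(\mu\star\mu')\|\le C\|\mu\|\,\|\mu'\|.$$
For small $c_1$, the contraction principle gives a solution with $\|\mu\|\le C\epsilon$. We apply it in the real space of admissible measures supported on $\{\lambda\}\cup\operatorname{supp}\rho'\cup\operatorname{supp}\kappa'$.

The new process $Y$ differs from that in (4) by a process of the form (5) with measures $\mu_1$ and $\mu$. By Example 3, the model belongs to $\mathcal M(K_0+C\epsilon)$, which is contained in $\mathcal M(K)$ for small $c_1$. ∎

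*Proof of Theorem 2.2(i).* **Step 1. Covariances of the observations.** Put $\xi_j=(X_{t_{j+1}}-X_{t_j})/\Delta$ and $\nabla f(t)=(f(t)-f(t+\Delta))/\Delta$. In a model with characteristics $(\theta',b',\rho',\kappa')$, the sequence $(Y_{t_j},\xi_j)_{j\in\mathbb Z}$ is stationary, centered and Gaussian. By (2) and (5), for $j\ge0$,
$$\begin{aligned}
\mathbf EY_0Y_{t_j}&=\int e^{-\zeta t_j}\rho'(d\zeta),&\mathbf EY_0\xi_j&=\theta'\,\nabla\!\int\zeta^{-1}e^{-\zeta t_j}\rho'(d\zeta),\\
\mathbf E\xi_{-1}Y_{t_j}&=\nabla\!\int\zeta^{-1}e^{-\zeta t_j}\kappa'(d\zeta),\qquad&\mathbf E\xi_{-1}\xi_j&=\theta'\,\nabla^2\!\int\zeta^{-2}e^{-\zeta t_j}\kappa'(d\zeta),
\end{aligned}\tag{13}$$
where $\nabla$ acts on the time variable. The only remaining covariance is given by
$$\Delta\,\mathbf E\xi_0^2=b'^2+\frac{2\theta'}\Delta\int_0^\Delta\!\!\int_0^t\hat\kappa'(s)\,ds\,dt.\tag{14}$$

**Step 2. Choice of the alternative.** Let $\varepsilon\in(0,\frac12)$ be a small constant, and put $h=\varepsilon T^{-\omega_*/2}$. With $\nu$ from Lemma 5.1, define
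$$\theta'=\frac\theta{1-h},\qquad\chi=(1-h)\delta_\lambda+h\lambda\nu,$$
$$\rho'=v\,\frac\zeta\lambda\,\chi+x_1\delta_\lambda,\qquad\kappa'=\theta v\,\frac{\zeta^2}{\lambda^2}\,\chi+x_2\delta_\lambda .$$
The real numbers $x_1,x_2,b'$ will be chosen in Step 3.

By (9), for $0\le j\le n$, the four expressions in (13), read row by row, exceed their values in model (4) by $f_1(t_j),\dots,f_4(t_j)$. Here
$$\begin{aligned}
f_1&=vhe_1+x_1e^{-\lambda t},&f_2&=\theta'\,\nabla\big(vhe_0+x_1\lambda^{-1}e^{-\lambda t}\big),\\
f_3&=\lambda^{-1}\nabla\big(\theta vhe_1+x_2e^{-\lambda t}\big),\qquad&f_4&=\theta'\lambda^{-1}\nabla^2\big(\theta vhe_0+x_2\lambda^{-1}e^{-\lambda t}\big).
\end{aligned}$$
By (10), $\|he_l\|_{H^5}\le C\varepsilon T^{-1/2}$. We shall use the elementary inequalities
$$\|\nabla f\|_{H^m}\le\|f\|_{H^{m+1}},\qquad\sup_t f(t)^2+\Delta\sum_{j\ge0}f(t_j)^2\le C\|f\|_{H^1}^2.\tag{15}$$

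**Step 3. Matching the one-step covariances.** Put
$$\alpha_j=\frac{Y_{t_{j+1}}-e^{-\lambda\Delta}Y_{t_j}}\Delta,\qquad\eta_j=\xi_j-\theta\beta(\lambda\Delta)Y_{t_j}.$$
The observations are in one-to-one correspondence with the vector formed by $Y_0$ and the pairs $\sqrt\Delta\,(\alpha_j,\eta_j)$, $0\le j<n$. Let $\Sigma$ be its covariance matrix in model (4). Let $\Sigma'$ be the matrix computed from (13) and (14) with the new characteristics.

In model (4), the variable $Y_0$ and these pairs are independent. The variance of $\sqrt\Delta\,\alpha_j$ equals $\beta(2\lambda\Delta)\in[c,1]$. The variable $\sqrt\Delta\,\eta_j$ is the sum of a standard normal increment of $W$ and a functional of $B$ with bounded variance. Hence, $\Sigma\ge cI$.

We choose $x_1,x_2,b'$ so that the diagonal $2\times2$ blocks of $\Sigma'-\Sigma$ vanish. The first diagonal entry of such a block equals
$$\frac{(1-e^{-\lambda\Delta})^2}\Delta f_1(0)+2e^{-\lambda\Delta}\nabla f_1(0)=2\lambda\beta(2\lambda\Delta)\,x_1+O(\varepsilon T^{-1/2}),$$
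where the remainder does not depend on $x_1,x_2,b'$. This determines $x_1=O(\varepsilon T^{-1/2})$. The off-diagonal entry equals
$$f_3(0)-e^{-\lambda\Delta}f_2(0)-\theta\beta(\lambda\Delta)\big(f_1(\Delta)-e^{-\lambda\Delta}f_1(0)\big)=\beta(\lambda\Delta)\,x_2+O(\varepsilon T^{-1/2}),$$
with a remainder that does not depend on $x_2,b'$. This determines $x_2=O(\varepsilon T^{-1/2})$. Thus, by (10) and (15),
$$\max_i\|f_i\|_{H^3}\le C\varepsilon T^{-1/2},\qquad\|(\zeta+\lambda)(\rho'-v\delta_\lambda)\|+\|\kappa'-\theta v\delta_\lambda\|\le C\varepsilon.\tag{16}$$
By (14) and (16), the second diagonal entry is $b'^2-1+O(\varepsilon)$, with a remainder that does not depend on $b'$. For small $\varepsilon$, this determines $b'=1+O(\varepsilon)$.

By Lemma 5.2, if $\varepsilon$ is small enough, then these characteristics belong to a model in $\mathcal M(K)$. Its covariance matrix is $\Sigma'$.

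**Step 4. Distance between the laws.** Consider an entry of $\Sigma'-\Sigma$ that joins the pairs with numbers $k$ and $k+j+1$, $j\ge0$. By (13), it has the form $\Delta f(t_j)$, where $f$ is a linear combination, with bounded coefficients, of the functions $\nabla^mf_i$, $m\le2$. Indeed, each factor $\alpha$ adds at most one difference, and $(1-e^{-\lambda\Delta})/\Delta\le\lambda$. Similarly, the entries joining $Y_0$ and the $j$th pair have the form $\sqrt\Delta f(t_j)$. The entry corresponding to the variance of $Y_0$ is $f_1(0)$.

By (15) and (16), the Frobenius norm satisfies
$$\|\Sigma'-\Sigma\|_F^2\le C(n\Delta+1)\,\varepsilon^2T^{-1}\le C\varepsilon^2 .$$
Let $g_i$ be the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I$. Then $\sum g_i^2\le C\varepsilon^2$. For small $\varepsilon$, the Kullback–Leibler divergence between the two laws is therefore
$$\frac12\sum_i\big(g_i-\log(1+g_i)\big)\le C\varepsilon^2.$$
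By Pinsker's inequality, the total variation distance is at most $C\varepsilon$, and we choose $\varepsilon$ so that $C\varepsilon\le\delta$. Finally,
$$|\theta'-\theta|\ge|\theta|h=|\theta|\,\varepsilon\,T^{-\omega_*/2}.\qquad∎$$

*Proof of Theorem 2.2(ii).* If $\lambda\Delta\ge x_*$, then $\lambda\pm2\pi i/\Delta\in S$. The measure
$$\nu=\frac\Delta{4\pi i}\big(\delta_{\lambda+2\pi i/\Delta}-\delta_{\lambda-2\pi i/\Delta}\big)$$
is admissible and satisfies (9) for all $j\geq0$ with $e_0=e_1=0$. Repeat Steps 1–3 with $h=\varepsilon$. We get $x_1=x_2=0$ and $f_1=\dots=f_4=0$, and the resulting model does not depend on $n$. Hence, $\Sigma'=\Sigma$ for all $n$, whereas $\theta'\ne\theta$. ∎
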